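# BEYOND TASK-WISE HONEST MAJORITY: THE COLLATERAL DAMAGE OF CERTIFIED MULTI-OBJECTIVE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified Robust MGDA certifies common descent under Byzantine attacks, provided every task has an honest majority. We determine how much safety survives when this assumption fails on $k$ unknown tasks. Consider $L$-smooth objectives on $\mathbb R^d$ with initial gaps at most $\Delta_0$, and a server that must return an $\varepsilon$-Pareto-stationary model with probability at least $1-\delta\ge 1/2$. Suppose that $\varepsilon$ is at least four times the aggregation radius, and that $T=L\Delta_0/\varepsilon^2$ and the number of tasks are large enough. Up to universal constants, the minimax expected number of uncorrupted tasks that end worse than they started is $k\min\{d/\delta,\sqrt T\}$. The number that rise somewhere along the update path is $k\min\{d/\delta,\sqrt T/\delta,T\}$. For convex objectives both have order $k\min\{d,\sqrt T\}$, and both equal $kd$ when $\delta=0$ and $T\ge5d^2$. The lower bounds apply to every server, and the damage occurs even when nobody attacks. Finally, fix $\delta>0$ and suppose that only the overall Byzantine fraction $\beta<1/2$ is bounded. With enough clients and tasks, $\log_{1/\beta}\min\{d,\sqrt T\}\pm O(1)$ clients per task are necessary and sufficient to protect most tasks.

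## 1 INTRODUCTION

In distributed multi-objective learning, $N$ clients train one model for $S$ tasks, and task $s$ is served by its own client set $\mathcal R_s$. The multiple-gradient descent algorithm (MGDA) moves against the shortest convex combination of the task gradients (Fliege & Svaiter, 2000; Désidéri, 2012). It improves all objectives together while reducing the Pareto-stationarity gap

$$\Psi(x)=\min_{\lambda\in\Delta_S}\Big\|\sum\nolimits_s\lambda_s\nabla f_s(x)\Big\|, \tag{1}$$

where $\Delta_S$ is the probability simplex.

Anonymous (2027) makes these decisions robust to Byzantine clients. Their method, CR-MGDA, aggregates each task to within a radius $r$. It then either certifies a common-descent direction or certifies that $\Psi=O(r)$. Their Assumption 3.1 requires an honest majority inside every $\mathcal R_s$.

This is much stronger than an honest majority overall, since a small coalition can *capture* a task that has few clients. One captured task defeats CR-MGDA: a zero report blocks every direction and produces a false stationarity certificate.

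We ask how far this assumption can be relaxed. The server cannot distinguish a captured task from an honest one that objects to a step, so it must overrule some tasks. Overruling $k$ tasks suffices for one step, which suggests that $k$ captured tasks might cost only $O(k)$ honest ones. Table 1 shows that the true cost is much larger.

**Table 1:** Minimax expected number of harmed uncaptured tasks, up to universal constants. Here $\varepsilon\ge4r$, the failure probability is $\delta\in[0,1/2]$, $T=L\Delta_0/\varepsilon^2$ exceeds a constant, and $S$ exceeds a constant times the entry.

| Objectives | Worse at the final model | Rises somewhere on the path |
|---|---|---|
| Non-convex | $k\min\{d/\delta,\sqrt T\}$ | $k\min\{d/\delta,\sqrt T/\delta,T\}$ |
| Convex | $k\min\{d,\sqrt T\}$ | $k\min\{d,\sqrt T\}$ |

Under the conditions of the table, the contributions are the following.

- **Lower bounds for all servers.** They allow randomization, exact reports and unlimited computation. Even for $d=k=1$, a server that never fails must leave order $\sqrt T$ honest tasks worse off on some non-convex instance.
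- **Matching servers.** A small change to CR-MGDA, which charges the tasks named in each stationarity certificate, is order-optimal for every fixed $\delta>0$. Servers that never fail cover the remaining regimes.
- **Sharp constants for large $T$.** The non-convex cost is $kd/(2\delta)+O(kd)$ for $\delta>0$. The convex cost lies between $(1-\delta)kd$ and $kd$.
- **A threshold for task assignment.** Under a global honest majority, with fixed $\delta>0$ and enough clients and tasks, we find the required number of clients per task up to an additive constant.

## 2 Related Work

**Multi-objective descent with unreliable gradients.** Peitz & Dellnitz (2018) and Anonymous (2027) certify descent when every gradient has bounded error, and our servers use the latter's test. Hu et al. (2022) limit the influence of malicious objectives by normalizing gradients and constraining weights. Theorem 3.6(b) uses the same devices, in the form of reduced convex hulls (Bennett & Bredensteiner, 2000). Sampaio (2025) bounds the oracle complexity of Pareto stationarity. We know of no earlier bounds on the number of objectives that a robust method must harm.

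**Byzantine-robust optimization.** Existing lower bounds concern the error floor (Karimireddy et al., 2022; Ruan et al., 2026) or the accuracy lost without attacks (Yang et al., 2025). We use their standard indistinguishability argument. Closest in spirit, Su & Vaidya (2015) count the honest agents that can be guaranteed positive weight in a scalar convex problem. Abandoning a few honest parties goes back to Dwork et al. (1988). Our charging rule adapts the pricing argument for covering problems (Bar-Yehuda & Even, 1981).

**Supermajority voting.** A point that stays Pareto optimal after any $k$ objectives are deleted is a supermajority core point. Greenberg (1979) proved existence for convex preferences when $S>k(d+1)$; see also Schofield (1984). The same threshold appears in Byzantine vector consensus (Mendes & Herlihy, 2013; Vaidya & Garg, 2013). Theorem 3.6(a) borrows the combination of Carathéodory's theorem and a fixed point from the voting literature. Its new content is the bound $kd$ on the number of losers relative to a given starting point. Our staircase construction is in the spirit of McKelvey's (1976) agendas.

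**Redundant assignments.** DRACO (Chen et al., 2018), DETOX (Rajput et al., 2019) and ByzShield (Konstantinidis & Ramamoorthy, 2021) replicate gradient computations for a single objective. Section 5 combines a random assignment with dispute control (Beerliová-Trubíniová & Hirt, 2006).

## 3 Certified Descent with Captured Tasks

This section defines the model and gives the upper bounds. Appendix B contains the proofs.

### 3.1 Problem Formulation

Let $f_1,\dots,f_S:\mathbb R^d\to\mathbb R$ be the honest objectives and $x^0$ the initial model.

**Assumption 3.1 (Smoothness and initial gap).** *Each $f_s$ has an $L$-Lipschitz gradient and satisfies $f_s(x^0)-\inf f_s\le\Delta_0$.*

**Assumption 3.2 (Few captured tasks).** *There is a fixed unknown set $\mathcal K\subseteq[S]$ with $|\mathcal K|\le k$. When the server broadcasts $x$, it receives $\hat g_1,\dots,\hat g_S$, where $\|\hat g_s-\nabla f_s(x)\|\le r$ for $s\notin\mathcal K$. The other reports are arbitrary.*

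The full-gradient setting of Anonymous (2027) gives $k=0$. We take $k\ge1$. The adversary is adaptive but does not see the server's private coins. A captured task with no honest client has no honest objective and is omitted from (1), with $\Psi=\infty$ if no task remains.

The server knows all parameters. After finitely many broadcasts, it outputs a polygonal *update path* from $x^0$ to a model $\hat x$.

**Definition 3.3.** *A server is $\delta$-sound if $\Pr[\Psi(\hat x)>\varepsilon]\le\delta$ for every instance and adversary. An uncaptured task is* worsened *if $f_s(\hat x)>f_s(x^0)$. It is* disturbed *if $f_s$ fails to be nonincreasing along the path.*

Let $\mathsf W$ and $\mathsf U$ be the infima, over $\delta$-sound servers, of the worst-case expected numbers of worsened and disturbed tasks. Then $\mathsf W\le\mathsf U$. We write $\mathsf W_{\rm cvx}$ and $\mathsf U_{\rm cvx}$ when the honest objectives are convex. Disturbance is judged along whole segments, since otherwise one long jump would make the two notions coincide.

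Throughout,

$$\varepsilon\ge4r,\qquad \delta\in[0,\tfrac12],\qquad T:=L\Delta_0/\varepsilon^2\ge1,\qquad D:=\min\{d,\sqrt T\}.$$

We read $1/0$ as $\infty$, and $\asymp$ means equality up to universal constant factors.

### 3.2 Charging the Stationarity Certificate

When CR-MGDA cannot certify a direction, it exhibits weights $\lambda$ with a small combined gradient. If this certificate is false, captured tasks carry noticeable weight in it.

The *charging server* (Algorithm 1) therefore records the current model and charges each task according to its weight. It deactivates tasks whose total charge reaches one and resumes descent on the rest. Captured tasks can pay for only $O(k)$ false certificates, so the server stops at a secretly chosen record.

**Theorem 3.4 (Charging server).** *Let $\delta>0$. In each case below, Algorithm 1 is $\delta$-sound, takes $O(T+k/\delta)$ rounds, and broadcasts only models on its path.*

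*(a) If $S>3kd/\delta$, version (a) disturbs at most $kd/(2\delta)+2k$ tasks in expectation and never more than $3kd/\delta$.*

*(b) If $S\ge73k\sqrt T/\delta$, version (b) disturbs at most $72k\sqrt T/\delta$ tasks.*

### 3.3 Servers That Never Fail

The *leave-$k$-out server* looks in each round for $k$ tasks whose exclusion leaves a certified direction. It stops when there are none. This takes up to $\binom Sk$ quadratic programs per round.

**Theorem 3.5 (Leave-$k$-out server).** *If $S\ge41k\sqrt T$, this server is $0$-sound, worsens at most $40k\sqrt T$ tasks, and disturbs at most $64kT$.*

For convex objectives, one long step can be certified at its endpoint.

**Theorem 3.6 (A single certified step).** *Suppose the honest objectives are convex. There is a $0$-sound server whose path is one segment and which disturbs*

*(a) at most $kd$ tasks, if $S>k(d+1)$;*

*(b) at most $512k\sqrt T$ tasks, if $S\ge514k\sqrt T$.*

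Theorem 3.6 is information-theoretic. Its servers broadcast a grid of models whose size is exponential in $d$.

## 4 Minimax Analysis

These guarantees cannot be improved beyond constant factors. Appendix C contains the constructions. In this section, $C$ is a sufficiently large universal constant.

### 4.1 Non-convex Objectives

**Theorem 4.1 (Non-convex collateral damage).** *If $T\ge C$, then*

$$\mathsf W\asymp k\min\Big\{\frac d\delta,\sqrt T\Big\},\qquad \mathsf U\asymp k\min\Big\{\frac d\delta,\frac{\sqrt T}\delta,T\Big\},$$

*each provided that $S$ is at least $C$ times its right-hand side. If $\delta>0$, $T\ge54(d/\delta)^2$ and $S>3kd/\delta$, then*

$$\frac{kd}{2\delta}-\frac{kd}2\le\mathsf W\le\mathsf U\le\frac{kd}{2\delta}+2k.$$

The bound on $\mathsf W$ uses a staircase in each coordinate. Each stair hurts one group of $k$ tasks and helps all others. That group might be captured, so the server may stop on its stair with probability at most $\delta$.

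Stairs tall enough to leave lasting harm consume the gap $\Delta_0$ quickly. The bound on $\mathsf U$ instead forces the coordinates to oscillate, so that every swing temporarily hurts fresh groups.

### 4.2 Convex Objectives

**Theorem 4.2 (Convex collateral damage).** *If $T\ge C$ and $S\ge CkD$, then $\mathsf W_{\rm cvx}\asymp\mathsf U_{\rm cvx}\asymp kD$. If $T\ge5d^2$ and $S>k(d+1)$, then*

$$(1-\delta)kd\le\mathsf W_{\rm cvx}\le\mathsf U_{\rm cvx}\le kd.$$

Convexity thus removes both the price of confidence and the difference in order between the two notions of safety.

**Remark 4.3.** The lower bounds count harm in a run with exact reports and $\mathcal K=\varnothing$. They persist if the server sees individual client reports and the honest majority fails only narrowly. Give each task two clients of weights $1/2\pm\eta$, exactly one of them honest. Let the heavier report $\nabla f_s$ and the lighter report $\nabla\phi$, with $\phi$ as in Appendix C. Capturing the task then changes which client is honest, but changes no report.

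## 5 Task Assignment under a Global Honest Majority

Now suppose that any set $\mathcal B$ of at most $\beta N$ clients may be Byzantine, chosen after the sets $\mathcal R_s$ are known. The server sees individual reports. As in Anonymous (2027), an honest report on task $s$ lies within a known distance $\zeta$ of $\nabla f_s$. Harm and stationarity refer to the tasks that have an honest client, and these satisfy Assumption 3.1.

Guaranteeing a task-wise honest majority takes $2\lfloor\beta N\rfloor+1$ clients per task. Protecting most tasks can take far fewer.

**Theorem 5.1 (Replication threshold).** *Fix $\beta\in(0,1/2)$ and $\gamma,\delta\in(0,1/2]$, and let $\varepsilon\ge16\zeta$. There is $C=C(\beta,\gamma,\delta)$ such that the following hold for integers $m\ge1$.*

*(a) Suppose $m\le\log_{1/\beta}D-C$ and $N\ge Cm^2$. For every assignment with $|\mathcal R_s|\le m$, every $\delta$-sound server worsens at least $(1-\gamma)(1-\delta)S$ tasks in expectation on some attack-free convex quadratic instance.*

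*(b) Suppose $m\ge\log_{1/\beta}D+C$ and $S\ge CN(N+D)$. Some assignment with $|\mathcal R_s|\le m$ admits a $\delta$-sound server that disturbs at most $\gamma S$ tasks, without assuming convexity.*

The proof, in Appendix D, exploits the fact that all tasks share one Byzantine set. A client that contradicts too many others exposes itself. The adversary can therefore capture, undetected, only tasks whose clients are *all* Byzantine. These form roughly a $\beta^m$ fraction of the tasks, and each costs order $D$ honest tasks.

## 6 Conclusion

Once the task-wise honest majority fails, no sound method can protect every uncaptured task. With enough tasks and a fixed positive failure probability, each task that might be captured costs order $\min\{d,\sqrt T\}$ others. Charging the certificates of CR-MGDA attains this order. We leave open whether the exact convex value $kd$ can be attained with polynomially many broadcasts, and we do not treat stochastic reports.

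## A Algorithm Overview

In all appendices we replace $f_s$ by $x\mapsto(L/\varepsilon^2)f_s(x^0+\varepsilon x/L)$. Thus

$$L=\varepsilon=1,\qquad x^0=0,\qquad \Delta_0=T,\qquad r\le1/4.$$

We use the standard consequence of smoothness

$$\|\nabla f_s(x)\|^2\le2\big(f_s(x)-\inf f_s\big). \tag{2}$$

For a task set $A$, let $p_A$ be the minimum-norm point of $\operatorname{conv}\{\hat g_s:s\in A\}$.

**Algorithm 1** (Charging server)

1. In version (a), set $M=\lceil k/\delta\rceil$. In version (b), set $M=\lceil2k/\delta\rceil$. Draw $i^\star$ uniformly from $[M]$ in private. Start with $x=0$, active set $A=[S]$ and zero charges.
2. Broadcast $x$. Scale any report longer than $2\sqrt T$ down to that length.
3. If $\|p_A\|>5/8$, move to $x-p_A/(8\|p_A\|)$ and return to step 2.
4. Otherwise make a *record*: write $p_A=\sum_{s\in A}\lambda_s\hat g_s$ as a convex combination of at most $d$ reports if $p_A\ne0$, and at most $d+1$ if $p_A=0$.
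5. Stop if this is record $i^\star$. In version (a), also stop if it is record $k+1$ and no move has been made.
6. Charge task $s$ the amount $\mathbf 1\{\lambda_s>0\}$ in version (a), or $\min\{1,24\sqrt T\lambda_s\}$ in version (b). Remove from $A$ all tasks with total charge at least $1$, and return to step 2.

Step 4 is possible by Carathéodory's theorem, because a nonzero $p_A$ lies in a face of dimension at most $d-1$.

## B Proofs and Derivations for Section 3

**Lemma B.1 (Certified move).** *Suppose $\|p_A\|>5/8$ at $x$, and let $u=-p_A/\|p_A\|$. Every uncaptured $s\in A$ satisfies $\langle\nabla f_s,u\rangle<-1/4$ on $[x,x+u/8]$. In particular, $f_s$ decreases along this segment by at least $1/32$.*

*Proof.* Optimality of $p_A$ gives $\langle\hat g_s,u\rangle\le-\|p_A\|<-5/8$. The report error adds at most $1/4$, and smoothness adds at most $1/8$. □

### B.1 Proof of Theorem 3.4

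*Proof.* By induction, active uncaptured tasks are undisturbed. Indeed, by (2) their reports have norm at most $\sqrt{2T}+1/4\le2\sqrt T$, so step 2 leaves them unchanged and Lemma B.1 applies.

Consider the run continued to record $M$, which is independent of $i^\star$. The failure probability is at most the largest possible fraction of its records with $\Psi>1$.

**Version (a).** The supports of the records are disjoint, so at most $k$ of them meet $\mathcal K$. Every other record has $\Psi\le5/8+1/4<1$. This proves soundness, including for the early stop in step 5.

After a move in direction $u$, and until the next move, Lemma B.1 gives $\langle\hat g_s,u\rangle<0$ for all active uncaptured tasks. Hence a record with $p_A=0$ must then contain a captured task, and there are at most $k$ such records. If the server moves at all, at most $k$ records precede its first move. So at most $2k$ records have support size $d+1$.

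At most $(i-1)d+2k$ tasks are therefore inactive when record $i$ is made. The average over $i\in[M]$ is $(M-1)d/2+2k\le kd/(2\delta)+2k$. The total number deactivated is at most $Md+2k\le 5kd/(2\delta)$.

**Version (b).** Each task receives total charge less than $2$. Hence at most $2k$ records charge $\mathcal K$ a total of at least $1$. In any other record, $\omega:=\sum_{s\in\mathcal K}\lambda_s<1/(24\sqrt T)$. Deleting these weights and renormalizing gives

$$\Psi(x)\le\frac{5/8+2\sqrt T\omega}{1-\omega}+\frac14\le\frac{17}{23}+\frac14<1.$$

This proves soundness. Each record distributes charge at most $24\sqrt T$, so at most $24M\sqrt T\le72k\sqrt T/\delta$ tasks are deactivated.

**Termination.** In both versions, the condition on $S$ keeps some uncaptured task active throughout. It drops by at least $1/32$ per move, so there are at most $32T+M$ rounds. □

The proof remains valid if further tasks are deactivated for other reasons, provided that they are added to the count and some uncaptured task stays active.

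### B.2 Proof of Theorem 3.5

*Proof.* If some set $K$ of size $k$ has $\|p_{[S]\setminus K}\|>5/8$, the server makes the move of Lemma B.1. Otherwise it stops, and taking $K\supseteq\mathcal K$ shows that $\Psi\le7/8$.

Consider the first $t$ moves, where $1\le t\le65T$. Fewer than $40k\sqrt T$ tasks are excluded more than $t/(40\sqrt T)$ times. Let $s$ be any other uncaptured task, excluded $v\le t/(40\sqrt T)\le2\sqrt T$ times.

By (2) and smoothness, $q=\sqrt{2(f_s-\inf f_s)}$ is $1$-Lipschitz. It can increase only during moves that exclude $s$. Along the path, therefore,

$$\|\nabla f_s\|\le q\le\sqrt{2T}+v/8\le2\sqrt T.$$

Each move has length $1/8$, so

$$f_s(x^t)-f_s(0)\le\frac{v\sqrt T}4-\frac{t-v}{32}\le\frac t{160}-\frac{39t}{1280}\le-\frac t{64}.$$

Such a task exists because $S\ge41k\sqrt T$. Thus $t=\lfloor64T\rfloor+1$ is impossible, and the server stops within $64T$ moves. The display at the final time bounds the number of worsened tasks. Each move disturbs at most $k$ tasks. □

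### B.3 Proof of Theorem 3.6

*Proof.* Let $X$ be the ball of radius $R=17T$ about $0$. The server triangulates a cube containing $X$ with mesh at most $1/16$, broadcasts the vertices, and interpolates linearly. This gives continuous fields $g_s$ with $\|g_s-\nabla f_s\|\le5/16$ for $s\notin\mathcal K$.

**The fixed point.** At a point $x$, call $v$ *good for $s$* if $\langle g_s(x),v\rangle\le-\frac38\|v\|$. The good vectors form a convex cone. Define the continuous map

$$v(p)=-\big(\|p\|-\tfrac38\big)_+\,p/\|p\|,\qquad v(0)=0.$$

If $\langle g_s(x),p\rangle\ge\|p\|^2$, then $v(p)$ is good for $s$.

In each part we choose a continuous field $V$ and a large $\tau>0$. By Brouwer's theorem, some $x\in X$ satisfies $x=\Pi_X(\tau V(x))$, where $\Pi_X$ is the projection onto $X$. The server outputs $[0,x]$. Note that $x$ is a positive multiple of $V(x)$.

Suppose $V(x)$ is good for an uncaptured $s$. Then $\langle\nabla f_s(x),x\rangle\le-\|x\|/16$. By convexity, the derivative of $\theta\mapsto f_s(\theta x)$ obeys the same bound on $[0,1]$. So $s$ is undisturbed and $\|x\|\le16T<R$. The projection is then inactive, and

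$$\|V(x)\|\le R/\tau. \tag{3}$$

**Part (a).** Let $p^K(x)$ be the minimum-norm point of $\operatorname{conv}\{g_s(x):s\notin K\}$, which is continuous in $x$. Put $v_K=v(p^K)$ and $V=\sum_{|K|=k}v_K$. Each $v_K$ is good for all $s\notin K$.

By the conic Carathéodory theorem, $V(x)$ is a nonnegative combination of at most $d$ of the $v_K(x)$. It is therefore good for all but $kd$ tasks. Since $S>kd+k$, it is good for an uncaptured task, and (3) holds.

Let $c=\sum_K\|v_K(x)\|$. If $c>0$, then $V(x)/c$ is a convex combination of at most $d+1$ unit vectors $v_K/\|v_K\|$. Some task $s$ lies outside the corresponding sets $K$, so $\langle g_s(x),V(x)\rangle\le-3c/8$. By (3),

$$c\le\frac{8R}{3\tau}\max_{s}\max_X\|g_s\|\le\frac14$$

for large $\tau$. Hence $\|p^K(x)\|\le5/8$ for every $K$, and $\Psi(x)\le5/8+5/16<1$.

**Part (b).** Set $G=8\sqrt T$, $b=\lceil512k\sqrt T\rceil$ and $a_s=\min\{1,G/\|g_s\|\}$. Let $p(x)=\sum_s\lambda_sa_sg_s$ have minimum norm subject to $\lambda\in\Delta_S$ and $\lambda_s\le1/b$. Put $V=v(p)$.

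Fewer than $b$ tasks have $\langle a_sg_s,p\rangle<\|p\|^2$, since the average of $b$ such vectors would contradict optimality. As $a_s\le1$, the vector $V(x)$ is good for all other tasks. One of them is uncaptured, so (3) holds. Taking $\tau=64R$ gives $\|p\|\le25/64$.

It remains to prove soundness. Let $p'=\sum_{s\notin\mathcal K}\lambda_sa_s\nabla f_s(x)$. Then

$$\|p'-p\|\le\frac5{16}+\frac{kG}b\le\frac{21}{64},\qquad \|p'\|\le\frac{46}{64}.$$

Since $\langle p,x\rangle\le-\frac38\|x\|$, we have $\langle p',x\rangle\le0$. Convexity and (2) give

$$\langle\nabla f_s(x),x\rangle\ge f_s(x)-f_s(0)\ge\tfrac12\|\nabla f_s(x)\|^2-T.$$

Therefore $\sum_{s\notin\mathcal K}\lambda_sa_s\|\nabla f_s(x)\|^2\le2T$.

An uncaptured task with $a_s<1$ has $a_s\|\nabla f_s(x)\|^2\ge a_s\|g_s\|^2/2\ge G^2/2=32T$. Such tasks thus carry weight at most $1/16$. Captured tasks carry weight at most $k/b\le1/512$. Hence $\sum_{s\notin\mathcal K}\lambda_sa_s>7/8$, and normalizing $p'$ gives $\Psi(x)<1$. □

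## C Proofs and Derivations for Section 4

Each construction has a base objective $\phi$ and disjoint *groups* of $k$ identical tasks. Unassigned tasks have objective $\phi$, and unused coordinates are ignored. Let $\hat x$ be the output of a $\delta$-sound server when nothing is captured and reports are exact. For a group $A$, let $\Psi_A$ be the gap after the objectives in $A$ are replaced by $\phi$.

**Lemma C.1 (Indistinguishability).** *For every group $A$, $\Pr[\Psi_A(\hat x)>1]\le\delta$.*

*Proof.* In the modified instance, the adversary captures $A$ and reports the original gradients. The output distribution is unchanged, and the true gap is $\Psi_A$. □

If all modified objectives have derivative at most $-c$ along one unit vector, then $\Psi_A\ge c$.

Let $\sigma(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies $0\le\sigma'\le3/2$, and $\sigma'$ is $6$-Lipschitz.

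### C.1 Proof of Theorem 4.2

*Proof.* Theorem 3.6 gives the upper bounds. For the lower bounds, take $n\le d$ groups $A_1,\dots,A_n$ and set

$$\phi(x)=\frac12\sum_{j=1}^n(x_j-2)^2,\qquad f_s(x)=\phi(x)+3nx_j\quad(s\in A_j). \tag{4}$$

These functions are convex and $1$-smooth. Their initial gaps are $2n$ and $(9n^2-8n)/2$, so the instance is admissible when $5n^2\le T$.

After $A_j$ is replaced, every objective has $j$-th partial derivative $x_j-2$. Lemma C.1 therefore gives $\hat x_j\ge1$ with probability at least $1-\delta$. On this event, every $s\in A_j$ has $f_s(\hat x)\ge3n>2n=f_s(0)$. Hence

$$\mathbb E[\#\text{worsened}]\ge(1-\delta)\sum\nolimits_j|A_j|. \tag{5}$$

Take $n=\min\{d,\lfloor\sqrt{T/5}\rfloor\}$. □

### C.2 Proof of Theorem 4.1: Worsened Tasks

*Proof.* Theorems 3.4 and 3.5 give all upper bounds in Theorem 4.1.

**Construction.** Take positive integers $n\le d$ and $M\le1/\delta$, and set $w=18nM$. Define $\varphi$ by $\varphi(0)=0$ and

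$$\varphi'(z)=-\min\{2,(Mw+2-z)_+\}.$$

For $j\in[n]$ and $\ell\in[M]$, give group $(j,\ell)$ the objective $f_{j,\ell}$, where

$$\phi(x)=\sum_{j=1}^n\varphi(x_j),\qquad f_{j,\ell}(x)=\phi(x)+\frac{w^2}6\,\sigma\Big(\frac{x_j}w-\ell+1\Big).$$

The functions are separable. The stair has curvature only in $[0,Mw]$, and $\varphi$ only in $[Mw,Mw+2]$. So all objectives are $1$-smooth. They vanish at $0$ and are at least $-n(2Mw+2)>-3nMw=-54(nM)^2$.

**Harm.** Let $P_j$ be the number of $\ell\in[M]$ with $\hat x_j\ge\ell w$. Since $w^2/6=3nMw$, every group $(j,\ell)$ with $\ell\le P_j$ is worsened.

**Soundness.** Suppose $P_j=\ell-1$ for some $\ell\in[M]$. Then $\phi$ and all objectives outside group $(j,\ell)$ have $j$-th partial derivative $-2$ at $\hat x$. Lemma C.1 gives $\Pr[P_j=\ell-1]\le\delta$. Thus $\Pr[P_j\ge\ell]\ge1-\ell\delta$, and

$$\mathbb E[\#\text{worsened}]\ge kn\sum_{\ell=1}^M(1-\ell\delta)=knM\Big(1-\frac{\delta(M+1)}2\Big)\ge\frac{knM}4. \tag{6}$$

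**Parameters.** Choose

$$n=\min\{d,\lfloor\sqrt{T/54}\rfloor\},\qquad M=\big\lfloor\min\{1/\delta,\sqrt{T/54}/n\}\big\rfloor.$$

The instance is admissible and $nM\asymp\min\{d/\delta,\sqrt T\}$.

If $T\ge54(d/\delta)^2$, then $n=d$ and $1/\delta=M+\vartheta$ with $\vartheta\in[0,1)$. The sum in (6) then equals $\frac1{2\delta}-\frac12+\frac\delta2\vartheta(1-\vartheta)$, which gives the sharp lower bound. □

### C.3 Proof of Theorem 4.1: Disturbed Tasks

*Proof.* Put $B=1600$. If $\delta>1/(22B)$, then (5) already gives the claimed order.

If $d=1$, use the staircase with $n=1$ and $w=18$. Its initial gap is at most $38M$. Crossing a stair raises that group's objective by $54-36>0$, so (6) now counts disturbed tasks. Take $M=\lfloor\min\{1/\delta,T/38\}\rfloor$.

From now on, assume $d\ge2$ and $\delta\le1/(22B)$.

**Construction.** Take positive integers $n\le d-1$ and $M\le1/(22B\delta)$. Write $x=(t,y)\in\mathbb R\times\mathbb R^n$, and set

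$$\theta=t/n,\qquad z_j=y_j-4\cos(\pi\theta).$$

Thus $\theta$ is a clock, and $z_j$ is the deviation of $y_j$ from an oscillating track.

Let $\rho(z)=z^2/2$ for $|z|\le2$, and $\rho(z)=2|z|-2$ otherwise. Let $\kappa(0)=0$ and $\kappa'(\theta)=1-\sigma(\theta-M-1)$. Define

$$\phi=-30n\,\kappa(\theta)+\sum_j\rho(z_j),\qquad h=\phi+B\cos^2(\pi\theta)\sum_j\sigma(|z_j|-2).$$

Assign each of $\phi$ and $h$ to at least $knM$ tasks. For $j\in[n]$ and $\ell\in[M]$, give group $(j,\ell)$ the objective

$$f_{j,\ell}=\phi-500n^2\big[\sigma(2\theta-2\ell+1)(1-\xi_{j,\ell})+\sigma(2\theta-2\ell-2)\,\xi_{j,\ell}\big],$$

$$\xi_{j,\ell}=\sigma\Big(\frac12+(-1)^{\ell+1}\frac{y_j}{2n}\Big).$$

This requires $S\ge3knM$. The difference $f_{j,\ell}-\phi$ has three properties.

1. It is nonincreasing in $t$.
2. It is nondecreasing in $(-1)^{\ell+1}y_j$, and it depends on $y_j$ only when $\theta\in(\ell-\frac12,\ell+\frac32)$.
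3. It equals $500n^2(\xi_{j,\ell}-1)$ when $\theta\in[\ell,\ell+1]$.

**Admissibility.** Each summand indexed by $j$ in $\phi$ or $h$ is a function of $(t/n,y_j)$ with $O(1)$-Lipschitz gradient. Along a unit direction $(\dot t,\dot y)$, these summands have total second derivative $O(\sum_j(\dot t^2/n^2+\dot y_j^2))=O(1)$ almost everywhere. The clock term has curvature $O(1/n)$. Also, $f_{j,\ell}-\phi$ is $n^2$ times an $O(1)$-smooth function of $(t/n,y_j/n)$. So all objectives are $O(1)$-smooth.

Next,

$$\phi(0)-\inf\phi\le6n+30n(M+2)\le96nM. \tag{7}$$

The initial gaps of $h$ and $f_{j,\ell}$ exceed this by at most $Bn$ and $500n^2$, respectively. After the rescaling of Appendix A, the instance is admissible whenever $T\ge C_0(nM+n^2)$, for a universal $C_0$.

**A sound server must run the clock to the end.** Fix a point with $\theta\le M+1$, and let $J=\{j:|z_j|>2\}$. Direct differentiation gives

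$$\partial_t\phi\le-30+8\pi<-4,\qquad \partial_t(h-\phi)\le\frac{7\pi B|J|}n\le\frac{22B|J|}n.$$

If $|J|\le n/(11B)$, these bounds and property 1 show that every objective has $\partial_t\le-2$. Then $\Psi_A\ge2$ for all $nM$ groups.

Otherwise, take $j\in J$ and $v=-\operatorname{sign}(z_j)e_j$, where $e_j$ is the unit vector of $y_j$. Then $\partial_v\phi=-2$ and $\partial_vh\le-2$. By property 2, only groups $(j,\ell)$ with one fixed parity of $\ell$ can have $\partial_vf_{j,\ell}>-2$. The intervals $(\ell-\frac12,\ell+\frac32)$ of one parity are disjoint, so at most one group does. Hence each $j\in J$ yields a group $A=(j,\ell)$ with $\Psi_A\ge2$.

In both cases, at least $n/(11B)$ groups have $\Psi_A\ge2$. Summing Lemma C.1 over all groups gives

$$\frac n{11B}\Pr[\theta(\hat x)\le M+1]\le nM\delta.$$

So the path passes $\theta=M+1$ with probability at least $1/2$.

**Such a path disturbs at least $knM/4$ tasks.** This is immediate if it disturbs $\phi$ or $h$, so assume that both are nonincreasing along it. Let $x[a]$ be its first point with $\theta=a$, and put

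$$E_\ell=\phi(x[\ell-\tfrac12])-\phi(x[\ell+1]),\qquad \ell\in[M].$$

For $\ell$ of one parity, these portions of the path are disjoint. By (7), $\sum_\ell E_\ell\le192nM$. Hence at least $M/2$ indices satisfy $E_\ell\le400n$. Fix one of them.

At $x[\ell-\frac12]$ we have $h=\phi$. At $x[\ell]$ and at $x[\ell+1]$ we have $h\ge\phi+B\,\#\{j:|z_j|\ge3\}$. Monotonicity of $h$ and $\phi$ bounds each of these two counts by $E_\ell/B\le n/4$.

Thus at least $n/2$ coordinates have $|z_j|<3$ at both points. For each of them, $(-1)^{\ell+1}y_j$ passes from below $-1$ to above $1$. Since $\sigma(\frac12+u)-\sigma(\frac12-u)=3u-4u^3\ge2u$ for $u\in[0,\frac12]$, the quantity $\xi_{j,\ell}$ rises by at least $1/n$. By property 3,

$$f_{j,\ell}(x[\ell+1])-f_{j,\ell}(x[\ell])\ge500n-E_\ell>0.$$

So at least $nM/4$ groups are disturbed.

**Parameters.** We have shown that $\mathsf U\ge knM/8$. Choose

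$$n=\min\Big\{d-1,\Big\lfloor\sqrt{T/(2C_0)}\Big\rfloor\Big\},\qquad M=\Big\lfloor\min\Big\{\frac1{22B\delta},\frac T{2C_0n}\Big\}\Big\rfloor.$$

The instance is admissible and $nM\asymp\min\{D/\delta,T\}$. □

## D Proofs and Derivations for Section 5

### D.1 Proof of Theorem 5.1(a)

*Proof.* Let $N\ge2m^2/\beta$. A uniformly random set of $\lfloor\beta N\rfloor$ clients contains a given $\mathcal R_s$ with probability at least $(\beta-m/N)^m\ge\beta^m/2$.

Draw $n=\lceil2\beta^{-m}\ln(1/\gamma)\rceil$ such sets independently. The expected fraction of tasks contained in none of them is at most $\gamma$. Fix sets $\mathcal B_1,\dots,\mathcal B_n$ attaining this bound. Let $A_j$ consist of the tasks for which $j$ is the first index with $\mathcal R_s\subseteq\mathcal B_j$.

For large $C$, the hypothesis $\beta^{-m}\le\beta^CD$ gives $n\le\min\{d,\sqrt{T/5}\}$. Use the objectives (4), with every client reporting exactly.

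The same reports are possible when $\mathcal B_j$ is Byzantine. In that case no task in $A_j$ has an honest client, so $\Psi(x)\ge|x_j-2|$. The derivation of (5) applies and gives $(1-\delta)\sum_j|A_j|\ge(1-\delta)(1-\gamma)S$. □

### D.2 Proof of Theorem 5.1(b)

*Proof.* **Assignment.** Form each $\mathcal R_s$ from $m$ independent uniform draws. A binomial variable $Z$ with mean at most $\mu$ satisfies $\mathbb Ee^Z\le e^{2\mu}$, so $\Pr[Z\ge2\mu+3N]\le e^{-3N}$. Since $(N+1)2^Ne^{-3N}<1$, some assignment has both of the following properties.

1. If $|Q|\le\beta N$, then at most $k:=\lceil2S\beta^m\rceil+3N$ tasks satisfy $\mathcal R_s\subseteq Q$.
2. If $|Q|\le2\beta N$ and $i\in[N]$, then at most $2Sm(2\beta)^{m-1}/N+3N$ tasks satisfy $i\in\mathcal R_s\subseteq Q$.

**Server.** The server joins two clients in a *dispute graph* once their reports on one task in one round differ by more than $2\zeta$. Honest clients are never adjacent. A client of degree greater than $\beta N$ is therefore Byzantine, and the server ignores it from then on.

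In each round, after updating the graph, the server examines the remaining reports of each active task. If they lie in a ball of radius $3\zeta$, it uses the center as $\hat g_s$, taking $\hat g_s=0$ if no report remains. Otherwise it deactivates the task.

Every active task with an honest client then has error at most $r=4\zeta\le\varepsilon/4$. The server runs Algorithm 1 on these estimates, in version (a) if $d\le\sqrt T$ and version (b) otherwise. The captured set is $\mathcal K=\{s:\mathcal R_s\subseteq\mathcal B\}$, and $|\mathcal K|\le k$ by property 1.

**Counting deactivations.** Suppose that a task $s\notin\mathcal K$ fails the ball test. Then some remaining client $i$ is more than $3\zeta$ from $\nabla f_s$, so it is adjacent to every honest client in $\mathcal R_s$.

Let $\mathcal N_i$ be the neighborhood of $i$ in the last round in which it is not ignored. Then $i\in\mathcal R_s\subseteq\mathcal B\cup\mathcal N_i$, and $|\mathcal B\cup\mathcal N_i|\le2\beta N$. Sum property 2 over $i$ and add the deactivations counted in Appendix B.1. The number of tasks that are captured or ever deactivated is at most

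$$k+2Sm(2\beta)^{m-1}+3N^2+72kD/\delta.$$

The hypotheses give $m\ge C$, $N^2\le S/C$ and $kD\le(2\beta^C+4/C)S$. Since $2\beta<1$, the displayed count is at most $\gamma S$ for large $C$. Some uncaptured task therefore stays active, and Appendix B.1 gives termination and $\delta$-soundness. Only deactivated tasks can be disturbed. □
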